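# Almost sure constructions of max-independence structures, and an algebraic obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barhoumi-Andréani showed that the largest eigenvalue of the $N\times N$ GUE has the law of $\max(W_0,\dots,W_{N-1})$ for a single sequence of independent random variables. He asked for an almost sure construction behind this identity. We give two. Both apply to every $\beta$-ensemble on the line whose reference measure is non-atomic with finite moments.

The first exchanges points between independent samples. It reads almost surely finitely many of them, does not depend on the reference measure, and works for the $k$-th largest point for each fixed $k$. The second builds an infinite symmetric matrix from one Poisson process. The spectrum of its $N$-th corner is the $N$-point ensemble, and the largest eigenvalue of that corner is $\max(W_0,\dots,W_{N-1})$. We also give constructions for the Ginibre ensemble, the Poisson–Plancherel measure, and Schur measures with finite positive alphabets.

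Last, we prove that a closed algebraic formula is impossible. For the GUE, no $W_N$ with $N\geq1$ has the law of a semialgebraic function of finitely many Gaussian variables. The same holds for the GOE and GUE Tracy–Widom distributions.

## 1. Introduction

### 1.1. Motivations

Several functionals of strongly dependent eigenvalues have the law of a simple function of independent variables.

1. The characteristic polynomial of a Haar unitary matrix, evaluated at $1$, is a product of independent variables [BHNY].

2. The squared moduli of the eigenvalues of a complex Ginibre matrix have the law of a set of independent gamma variables [Ko].

3. There are independent variables $W_0,W_1,\dots$ such that the largest eigenvalue of the $GUE_N$ satisfies
$$\lambda_{1,N}\overset{\mathcal L}{=}\max_{0\leq j\leq N-1}W_j\qquad\text{for all }N\geq1. \tag{1.1}$$
This is [BA, Thm. 3.1], where such an identity is called a *max-independence structure*. The same article treats unitary ensembles with general weights, the symmetric Schur measure, and the Tracy–Widom laws $\mathcal{TW}_1$ and $\mathcal{TW}_2$.

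The first identity comes from a deterministic factorisation of a unitary matrix into reflections. The other two are proved by evaluating integrals, which does not say where the independent variables are to be found. This leads to the problem that [BA] singles out as its most important one.

**Question 1.1** ([BA, Questions 3.7 and 3.10]). *Is there an almost sure construction that proves (1.1), and its analogues for other weights and for the smallest eigenvalue?*

Any identity in law can be made almost sure by disintegration, but such a coupling proves nothing. Two more demanding readings are proposed in [BA]. The first [BA, Rk. 3.8] asks for a deterministic identity that yields (1.1) when its inputs are random. The second [BA, §3.3] asks to border a matrix by one row and column so that the extreme eigenvalue is updated by a max or min with a function of new independent data. We give a construction for each reading.

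### 1.2. Almost sure max-independence structures

We work with the ensembles
$$\mathbb P_N(dx)=\frac1{Z_N}\prod_{1\leq i<j\leq N}g(x_i-x_j)\;\mu^{\otimes N}(dx) \tag{1.2}$$
under the following assumption.

**(A)** *The measure $\mu$ is a non-atomic probability on $\mathbb R$ with finite moments of all orders. The function $g$ vanishes on $(-\infty,0]$. On $(0,\infty)$ it is positive, nondecreasing, log-concave and of at most polynomial growth.*

Thus $x_1>\dots>x_N$. The choice $g(d)=d_+^\beta$ with $\beta>0$ gives the $\beta$-ensembles, and the GUE is the case $\beta=2$ with $\mu$ standard Gaussian. The Riesz gases, $g(d)=\exp(-d^{-\alpha})$ for $d>0$ with $\alpha>0$, are also included.

The first construction runs as follows. Follow the successive lower records of the largest point in an i.i.d. sequence of $(N+1)$-point samples. Try to pass each record point, by an exchange of coordinates, to an independent $N$-point sample lying below it. Then $W_N$ is the first record that cannot be passed. The same procedure applies to any rank.

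**Theorem 1.2** (Construction by records). *Assume (A) and fix $k\geq1$. For each $N\geq k$ there are explicit procedures $W_N(\omega)$ and $\Psi_N(x,\omega)$, depending on $g,k,N$ but not on $\mu$, such that whenever they terminate*
$$\boxed{\ \Psi_N(x,\omega)_k=\max\{x_k,\ W_N(\omega)\}\ } \tag{1.3}$$
*Let $\omega$ consist of independent i.i.d. sequences of samples of $\mathbb P_N$, samples of $\mathbb P_{N+1}$ and uniform variables. Let $X\sim\mathbb P_N$ be independent of $\omega$. Then the procedures almost surely terminate after reading finitely many samples, and $\Psi_N(X,\omega)\sim\mathbb P_{N+1}$.*

*Consequently, all the $\mathbb P_N$ with $N\geq k$ can be coupled so that their $k$-th largest points satisfy*
$$\lambda_{k,N}=\max_{k-1\leq j\leq N-1}W_j\quad\text{almost surely},$$
*where $W_{k-1}:=\lambda_{k,k}$ and the $W_j$ are independent.*

The proof uses neither determinants nor orthogonal polynomials. For the GUE with $k=1$ it proves (1.1). For $k\geq2$ it gives identities that the product formula of [BA] does not provide. The result is a coupling and not a sampler, since samples of $\mathbb P_{N+1}$ are among its inputs.

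The second construction starts from a Poisson process alone, but uses the knowledge of $\mu$.

**Theorem 1.3** (Construction by bordered matrices). *Assume (A). There are independent Poisson processes $\Pi_0,\Pi_1,\dots$ in the upper half-plane and an infinite real symmetric matrix with $N\times N$ corners $H_N$ such that, for all $N\geq1$:*

1. *$H_N$ is an explicit function of $\Pi_0,\dots,\Pi_{N-1}$;*
2. *the spectrum of $H_N$ has law $\mathbb P_N$;*
3. *if $W_j$ is the largest abscissa of a point of $\Pi_j$, then $H_1=(W_0)$ and almost surely*
$$\boxed{\ \lambda_{\max}(H_{N+1})=\max\{\lambda_{\max}(H_N),\ W_N\}\ } \tag{1.4}$$

In the GUE case the corners have GUE spectra but are not GUE matrices. Remark 3.3 shows that this is unavoidable.

The mechanism of Theorem 1.2 also applies to random partitions.

**Theorem 1.4** (Schur measures). *Fix $k\geq1$. Consider either the Poisson–Plancherel measure, or the Schur measure proportional to $s_\lambda(p_1,\dots,p_m)\,s_\lambda(q_1,\dots,q_n)$ with $p_i,q_j>0$, $p_iq_j<1$ and $k\leq\min(m,n)$. From i.i.d. blocks of samples $\omega_0,\omega_1,\dots$ one can explicitly construct a partition $\lambda$ with this law such that, almost surely,*
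$$\boxed{\ \lambda_k=\max_{j\geq0}\{Z(\omega_j)-j\}\ } \tag{1.5}$$
*The integer-valued function $Z$ and the construction do not depend on the values of the $p_i$, the $q_j$, or the Poisson parameter.*

The smallest eigenvalue and the Ginibre ensemble are treated in §3.3 and §3.4. We do not treat eigenangles on the circle or general biorthogonal ensembles.

### 1.3. An algebraic obstruction

The construction of [BHNY] is a closed algebraic formula in a fixed number of classical variables. Ours are not, and for the GUE no such formula exists.

Call a real random variable *algebraic* if it has the law of $f(\Gamma)$, where $\Gamma$ is a standard Gaussian vector in some $\mathbb R^d$ and $f$ is semialgebraic. This class contains the uniform and exponential variables and the entries of Haar matrices. It contains everything obtained from finitely many independent such inputs by arithmetic operations, comparisons and extraction of eigenvalues. In particular it contains $\lambda_{1,N}$.

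**Theorem 1.5** (No algebraic construction).

1. *Let $N\geq1$. If $W$ is independent of the largest GUE eigenvalue $\lambda_{1,N}$ and $\max\{\lambda_{1,N},W\}\overset{\mathcal L}{=}\lambda_{1,N+1}$, then $W$ is not algebraic.*
2. *The variables $\mathcal{TW}_1$ and $\mathcal{TW}_2$ are not algebraic.*

For the GUE, each step of the procedure in Theorem 1.2 is semialgebraic. An almost surely finite number of Gaussian inputs therefore suffices to realise (1.1) by algebraic operations, and no bounded number does. Part 2 concerns the request for an algebraic operation producing Tracy–Widom laws from independent variables [BA, Question 1.1]. It rules out any such operation on a fixed number of independent algebraic inputs.

### 1.4. Previous results in the literature

For $\beta$-ensembles with a continuous positive weight, Nikeghbali [Ni] constructs independent variables whose order statistics have, rank by rank, the laws of the eigenvalues. This extends the determinantal case [HKPV]. His identities are in law and his variables depend on $N$.

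In law, Theorem 1.2 says that a ratio of distribution functions is monotone. That statement alone can also be drawn from the inequalities of Karlin and Rinott [KR]. In law, (1.5) is the log-concavity of a distribution function; see [BKM] for log-concavity in such ensembles. Our contribution lies in the constructions and in the obstruction.

Interlacing couplings are known for classical weights [FR, BG]. For $\beta=2$ their existence follows from the stochastic domination of determinantal measures [Ly, Go]. These results do not give (1.4).

We borrow two tools. The exchange in §2.3 is a Swendsen–Wang move [SW, ES] applied to two replicas, as in Sheffield's cluster swapping [Sh, ch. 8]. In §3.2 we use the classical Poisson embedding of point processes and their comparison through conditional intensities [BM, Wh].

### 1.5. Organisation of the paper

- Section 2 gives the general mechanism.
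- Section 3 proves Theorems 1.2 and 1.3, and treats the smallest eigenvalue and the Ginibre ensemble.
- Section 4 proves Theorem 1.4.
- Section 5 proves Theorem 1.5 and states two questions.

## 2. Records and switches

### 2.1. Prerequisites

Let $P$ and $Q$ be probability measures on two spaces, with elements $x$ and $y$. Each space carries a real statistic, written $m(x)$ and $m(y)$. Set
$$F(s)=P(m\leq s),\qquad G(s)=Q(m\leq s),\qquad s_*=\inf\{s:F(s)>0\},$$
and $R=G/F$ wherever $F>0$. Let $\upsilon$ be the law of an auxiliary variable $u$.

**Definition 2.1.** A *switch* consists of a measurable set $D$ of triples $(x,y,u)$ and an involution $\sigma:(x,y,u)\mapsto(x',y',u')$ of $D$ such that:

- $D$ contains almost every triple with $m(x)\geq m(y)$;
- $\sigma$ preserves the restriction of $P\otimes Q\otimes\upsilon$ to $D$;
- $m(x')=m(y)$ and $m(y')=m(x)$.

A switch maps almost all of $\{m(y)\leq s<m(x)\}$ into $\{m(x)\leq s<m(y)\}$. Hence $G(1-F)\leq F(1-G)$, that is, $G\leq F$.

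### 2.2. The construction

A *block* $\omega$ consists of four independent i.i.d. sequences: one with law $P$, two with law $Q$, and one, $(u_n)_{n\geq0}$, with law $\upsilon$. To *draw below $s$* from a sequence is to read its unused terms until one satisfies $m\leq s$, and to return that term. The result has the law conditioned on $\{m\leq s\}$. The unread terms remain i.i.d. and independent of the past.

Set $s_0=+\infty$. For $n=1,2,\dots$:

1. draw $y_n$ below $s_{n-1}$ from the first $Q$-sequence, and set $s_n=m(y_n)$;
2. draw $x_n$ below $s_n$ from the $P$-sequence;
3. stop if $(x_n,y_n,u_n)\notin D$.

These draws terminate almost surely, because $F(s_n)\geq G(s_n)>0$. Let $T$ be the stopping index, and set $W(\omega)=s_T$ and $y^*(\omega)=y_T$. Define $\Psi(x,\omega)$ as follows.

- If $W(\omega)>m(x)$, set $\Psi(x,\omega)=y^*(\omega)$.
- Otherwise draw $\hat y$ below $m(x)$ from the second $Q$-sequence. Let $\Psi(x,\omega)$ be the second component of $\sigma(x,\hat y,u_0)$.

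Whenever these objects are defined, we have the deterministic identity
$$m(\Psi(x,\omega))=\max\{m(x),W(\omega)\}. \tag{2.1}$$

**Theorem 2.2.** *Suppose that a switch is given and that*
$$R(s)\to0\quad\text{as }s\downarrow s_*. \tag{2.2}$$
*Then $T<\infty$ almost surely, and $\mathbb P(W\leq s)=R(s)$ whenever $F(s)>0$. If $X\sim P$ is independent of $\omega$, then $\Psi(X,\omega)$ is almost surely defined and has law $Q$.*

*Proof.* Write $Q=Q_{\rm pass}+Q_{\rm stop}$, where for $\chi\geq0$
$$\int\chi\,dQ_{\rm pass}=\int_{D\cap\{m(x)\leq m(y)\}}\frac{\chi(y)}{F(m(y))}\,dP\,dQ\,d\upsilon .$$
The density of $Q_{\rm pass}$ with respect to $Q$ at $y$ is the probability of continuing at step 3 when $y_n=y$. Up to null sets, $\sigma$ maps the domain of integration onto $\{m(y)\leq m(x)\}$. Therefore
$$\int\chi\,dQ_{\rm pass}=\int_{\{m(y)\leq m(x)\}}\frac{\chi(y')}{F(m(x))}\,dP\,dQ\,d\upsilon . \tag{2.3}$$
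Since $m(y')=m(x)$, the image of $Q_{\rm pass}$ under $m$ is $R\,dF$.

*The levels.* Given $T>n-1$ and $s_{n-1}=s$, the probability that $s_n\in dt$ and $T>n$ is
$$\mathbf 1_{t\leq s}\frac{R(t)\,dF(t)}{G(s)}=\frac{R(t)}{R(s)}\;\mathbf 1_{t\leq s}\frac{dF(t)}{F(s)} .$$
Let $\xi_0=+\infty$. Given the past, let $\xi_n$ have law $dF$ conditioned to be at most $\xi_{n-1}$. This is the chain of weak lower records of $F$, and it decreases to $s_*$ almost surely. By induction on $n$,
$$\mathbb E[\psi(s_n);\,T>n]=\mathbb E[\psi(\xi_n)R(\xi_n)]\qquad\text{for }\psi\geq0. \tag{2.4}$$
We have $R\leq1$, and $R(\xi_n)\to0$ by (2.2). (If $s_*$ is an atom of $F$, then $R(s_*)=0$ by right-continuity.) Hence $\mathbb P(T>n)\to0$.

*The law of $W$.* If $G(s)=0$, then $\mathbb P(W\leq s)=0$. If $G(s)>0$, then by (2.4)
$$\mathbb P(W\leq s)=\sum_{n\geq0}\mathbb E\Big[\mathbf 1_{s_n>s}\frac{G(s)}{G(s_n)};\,T>n\Big]=R(s)\sum_{n\geq0}\mathbb P(\xi_n>s\geq\xi_{n+1})=R(s).$$

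*The law of $\Psi$.* On $\{W\leq m(X)\}$ we have $G(m(X))\geq G(W)>0$, so $\hat y$ is defined. Given $X=x$, this event has probability $G(m(x))/F(m(x))$, and it is independent of the second $Q$-sequence. By (2.3),
$$\mathbb E[\chi(\Psi);\,W\leq m(X)]=\int\chi\,dQ_{\rm pass}.$$
On the complementary event, decomposing according to $T=n+1$ gives
$$\mathbb E[\chi(\Psi);\,W>m(X)]=\int\chi(y)\,K(m(y))\,Q_{\rm stop}(dy),$$
where
$$K(t)=\sum_{n\geq0}\mathbb E\Big[\mathbf 1_{s_n\geq t}\frac{F(t-)}{G(s_n)};\,T>n\Big].$$
For $Q$-almost every $y$, the value $t=m(y)$ satisfies $G(t)>0$ and, by (2.2), $t>s_*$. For such $t$, (2.4) gives
$$K(t)=\sum_{n\geq0}\mathbb P(\xi_n\geq t>\xi_{n+1})=1.$$
The two contributions add up to $\int\chi\,dQ$. ∎

### 2.3. Existence of switches

A log-concave function $g:\mathbb R\to[0,\infty)$, which may vanish, satisfies
$$g(c)g(d)\geq g(a)g(b)\qquad\text{if }c,d\in[a,b]\text{ and }c+d=a+b. \tag{2.5}$$

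Let $V$ be a finite set with a marked site $o$, and let $E$ be a set of ordered pairs of distinct sites. Take log-concave functions $g_{ij}$, and $\sigma$-finite measures $\nu_i$ and $\nu$ on $\mathbb R$. Take measurable $f_i,h_i\geq0$ such that, for all $z$ and all $t<t'$ in the support of $\nu_i$,
$$f_i(t)\,h_i(t',z)\geq f_i(t')\,h_i(t,z). \tag{2.6}$$
Define
$$P(dx)=\prod_{(i,j)\in E}g_{ij}(x_i-x_j)\prod_{i\in V}f_i(x_i)\,\nu_i(dx_i),$$
$$Q(dy,dz)=\nu(dz)\prod_{(i,j)\in E}g_{ij}(y_i-y_j)\prod_{i\in V}h_i(y_i,z)\,\nu_i(dy_i).$$
The coordinate $z$ may be absent. We assume that $P$ and $Q$ are finite and nonzero. Their normalisation plays no role in Definition 2.1.

**Lemma 2.3** (Switching lemma). *There is a switch for the statistics $x_o$ and $y_o$. It depends on $g_{ij},f_i,h_i$ but not on $\nu_i,\nu$. On $(x,y)$ it acts by exchanging $x_i$ and $y_i$ for $i$ in a subset of $V$.*

*Proof.* Add a vertex $\partial$ and an edge $(i,\partial)$ for each $i\in V$. Attach two numbers to each edge:
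$$w_{ij}=g_{ij}(x_i-x_j)\,g_{ij}(y_i-y_j),\qquad \bar w_{ij}=g_{ij}(y_i-x_j)\,g_{ij}(x_i-y_j),$$
$$w_{i\partial}=f_i(x_i)\,h_i(y_i,z),\qquad \bar w_{i\partial}=f_i(y_i)\,h_i(x_i,z).$$
Let $u=(u_e)$ be independent uniform variables on $(0,1)$, and set $\ell_e=u_ew_e$. In the variables $(x,y,z,\ell)$, the measure $P\otimes Q\otimes\upsilon$ is the restriction of
$$\nu(dz)\prod_i\nu_i(dx_i)\nu_i(dy_i)\prod_e d\ell_e \tag{2.7}$$
to the set $\{0<\ell_e<w_e\text{ for all }e\}$.

Call $e$ *bound* if $\ell_e\geq\bar w_e$, and let $C$ be the component of $o$ in the graph of bound edges. Set $D=\{\partial\notin C\}$. On $D$, let $\sigma$ exchange $x_i$ and $y_i$ for all $i\in C$, keeping $z$ and $\ell$ fixed.

For an edge with zero or two endpoints in $C$, neither $w_e$ nor $\bar w_e$ changes. For an edge with exactly one endpoint in $C$, they are exchanged. Such an edge is not bound, so $\ell_e<\min(w_e,\bar w_e)$. Thus the constraints $\ell_e<w_e$ and the set of bound edges are both preserved. It follows that $\sigma$ is an involution of $D$ which preserves $C$. For each value of $C$ it is a fixed permutation of coordinates preserving (2.7), so it preserves the measure.

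If $(x_i-y_i)(x_j-y_j)\leq0$, then $\bar w_{ij}\geq w_{ij}$ by (2.5). Hence a bound edge of $E$ joins sites where $x-y$ has the same strict sign. If $x_i\geq y_i$, then $\bar w_{i\partial}\geq w_{i\partial}$ by (2.6). Hence a bound edge $(i,\partial)$ has $x_i<y_i$. So $\partial\in C$ forces $x_o<y_o$, and $D$ contains almost every triple with $x_o\geq y_o$. ∎

## 3. Almost sure max-independence in random matrix ensembles

In §§3.1–3.3 we assume (A), and $s_*=\inf\operatorname{supp}\mu$. We write $F_N(s)=\mathbb P_N(x_1\leq s)$, with $F_0=1$.

### 3.1. First approach: proof of Theorem 1.2

Apply Lemma 2.3 with
$$V=\{1,\dots,N\},\quad o=k,\quad g_{ij}=g\ \ (i<j),\quad \nu_i=\nu=\mu,\quad f_i=1,\quad h_i(t,z)=g(t-z).$$
Condition (2.6) holds because $g$ is nondecreasing. With $z=y_{N+1}$, the normalised measures are $P=\mathbb P_N$ and $Q=\mathbb P_{N+1}$. The switch does not involve $\mu$.

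It remains to check (2.2). Integrating out the lowest point gives
$$R(s)=\frac{Z_N}{Z_{N+1}}\,\mathbb E_N\Big[\int_{-\infty}^{s}\prod_{i=1}^Ng(x_i-z)\,\mu(dz)\ \Big|\ x_k\leq s\Big]. \tag{3.1}$$
The product is at most $C(1+x_1^+)^p(1+|z|)^p$ for some constants $C,p$.

By (2.5), the density of $\mathbb P_N$ with respect to $\mu^{\otimes N}$ is log-supermodular. The FKG inequality [KR] then says that an increasing function and a decreasing function are nonpositively correlated. Hence
$$R(s)\leq C'\,\mathbb E_N[(1+x_1^+)^p]\int_{-\infty}^s(1+|z|)^p\,\mu(dz),$$
which tends to $0$ as $s\downarrow s_*$.

Theorem 2.2 and (2.1) now give the assertions about $W_N$ and $\Psi_N$. For the coupling, take $X^{(k)}\sim\mathbb P_k$ and blocks $\omega_k,\omega_{k+1},\dots$, all independent, and set $X^{(N+1)}=\Psi_N(X^{(N)},\omega_N)$. ∎

**Remark 3.1.** For $k=1$, Theorem 2.2 and (3.1) give
$$\mathbb P(W_N\leq s)=\frac{F_{N+1}(s)}{F_N(s)}\leq\frac{Z_N}{Z_{N+1}}\int_{-\infty}^sg(s-z)^N\mu(dz). \tag{3.2}$$
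This ratio is the only law compatible with (1.1). For $\beta=2$ our variables therefore have the laws of [BA, Thms. 3.1 and 3.4]. For the GUE these are the laws described there by Painlevé IV functions.

### 3.2. Second approach: bordered matrices

#### 3.2.1. Prerequisites

Let $a=(a_1>\dots>a_j)$ be a possibly empty list, and let $s>s_*$ be smaller than all its entries. Set $\pi_a(t)=\prod_ig(a_i-t)$ and
$$Z_M(a;s)=\int_{(-\infty,s)^M}\prod_{i<l}g(t_i-t_l)\prod_{i=1}^M\pi_a(t_i)\,\mu^{\otimes M}(dt),\qquad Z_0(a;s)=1.$$
The same formula defines $Z_M(a;a_j)$, with the convention $a_0=+\infty$. Define $\rho_0=0$ and, for $M\geq1$,
$$\rho_M(a;s)=\frac{\pi_a(s)\,Z_{M-1}((a,s);s)}{Z_M(a;s)} .$$
Integrating over $t_1$ last, and using that $\mu$ has no atoms, we get
$$d_s\log Z_M(a;s)=\rho_M(a;s)\,\mu(ds). \tag{3.3}$$

**Lemma 3.2.** *Let $a,b$ be two lists with entries larger than $s$. If $\pi_b/\pi_a$ is nondecreasing on $(-\infty,s]$ and $M\leq M'$, then $\rho_M(a;s)\leq\rho_{M'}(b;s)$.*

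*Proof.* It suffices to treat $M\geq1$ and $M'\in\{M,M+1\}$. Let $\mu_s$ be the restriction of $\mu$ to $(-\infty,s)$. Apply Lemma 2.3 with $V=\{1,\dots,M\}$, $o=1$, $g_{ij}=g$ for $i<j$, and
$$\nu_1=\mu_s+\delta_s,\qquad \nu_i=\mu_s\ \ (i\geq2),\qquad f_i=\pi_a .$$
If $M'=M$, take $h_i=\pi_b$. If $M'=M+1$, take $h_i(t,z)=\pi_b(t)g(t-z)$ and $\nu=\pi_b\mu_s$.

The switch maps $\{x_1=s>y_1\}$ into $\{y_1=s>x_1\}$, up to a null set. Hence
$$\frac{P(x_1=s)}{P(x_1<s)}\leq\frac{Q(y_1=s)}{Q(y_1<s)} .$$
These two ratios are $\rho_M(a;s)$ and $\rho_{M'}(b;s)$. ∎

To apply the lemma we use the following consequence of (A) and (2.5). For $c\geq c'>s$,
$$t\mapsto\frac{g(c-t)}{g(c'-t)}\quad\text{and}\quad t\mapsto\frac1{g(c-t)}\quad\text{are nondecreasing on }(-\infty,s]. \tag{3.4}$$

#### 3.2.2. Proof of Theorem 1.3

Let $\Pi$ be a Poisson process on $(s_*,\infty)\times(0,\infty)$ with intensity $\mu(ds)\,du$. Its points almost surely have distinct abscissae. Set $r_N(s)=\rho_N(\varnothing;s)$. By Lemma 3.2, $0=r_0\leq r_1\leq r_2\leq\cdots$. So the processes
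$$\Pi_j=\Pi\cap\{r_j(s)\leq u<r_{j+1}(s)\}$$
are independent.

By (3.3), the mean number of points of $\Pi_j$ to the right of $s$ is $-\log(F_{j+1}(s)/F_j(s))$. This is finite for $s>s_*$, and it tends to infinity as $s\downarrow s_*$ by (3.2). Hence $W_j$ is well defined.

*The spectra.* Fix $N$ and read $\Pi$ from right to left, starting with an empty list. If the points selected so far form $a=(a_1,\dots,a_j)$, select the abscissa of $(s,u)\in\Pi$ exactly when
$$u<\rho_{N-j}(a;s). \tag{3.5}$$
By the strong Markov property of $\Pi$ and (3.3), for $j<N$ the next selected point has conditional distribution function
$$s\mapsto\frac{Z_{N-j}(a;s)}{Z_{N-j}(a;a_j)},\qquad s\leq a_j.$$
This is the conditional distribution function of $x_{j+1}$ given $(x_1,\dots,x_j)=a$ under $\mathbb P_N$. Thus exactly $N$ points are selected, and their list $X^{(N)}$ has law $\mathbb P_N$.

Lemma 3.2 and (3.4) give $\rho_{N-j}(a;s)\leq r_N(s)$. So $X^{(N)}$ depends only on $\Pi_0,\dots,\Pi_{N-1}$. Its first point is the rightmost point of $\Pi$ under the curve $r_N$, whence
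$$X^{(N)}_1=\max_{j<N}W_j. \tag{3.6}$$

*Interlacing.* Run the selections for $N$ and $N+1$ together, with current lists $a$ and $b$. We claim that one of the following always holds:

- (i) both lists have length $j$, and $b_1\geq a_1\geq\dots\geq b_j\geq a_j$;
- (ii) they have lengths $j$ and $j+1$, and $b_1\geq a_1\geq\dots\geq a_j\geq b_{j+1}$.

Initially (i) holds. Consider the next point $(s,u)$ selected for at least one list.

In case (i), $\pi_b/\pi_a$ is nondecreasing by (3.4), so $\rho_{N-j}(a;s)\leq\rho_{N+1-j}(b;s)$. The point is appended to both lists or to $b$ alone. This leads to (i) or (ii) respectively.

In case (ii), the function
$$\frac{\pi_a(t)}{\pi_b(t)}=\frac1{g(b_1-t)}\prod_{i=1}^j\frac{g(a_i-t)}{g(b_{i+1}-t)}$$
is nondecreasing by (3.4), so $\rho_{N-j}(b;s)\leq\rho_{N-j}(a;s)$. The point is appended to both lists or to $a$ alone. This leads to (ii) or (i) respectively.

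Thus $x=X^{(N)}$ and $y=X^{(N+1)}$ satisfy $y_1\geq x_1\geq\dots\geq x_N\geq y_{N+1}$.

*The matrices.* Set $H_1=(W_0)$. Suppose that $H_N$ has spectrum $x$. Let $e_i$ be its unit eigenvectors, each with first nonzero coordinate positive. Expand
$$\frac{\prod_l(t-y_l)}{\prod_i(t-x_i)}=t-\alpha-\sum_i\frac{c_i}{t-x_i},$$
where
$$\alpha=\sum_ly_l-\sum_ix_i,\qquad c_i=-\frac{\prod_l(x_i-y_l)}{\prod_{l\neq i}(x_i-x_l)} .$$
Interlacing gives $c_i\geq0$. Set
$$v=\sum_i\sqrt{c_i}\,e_i,\qquad H_{N+1}=\begin{pmatrix}H_N&v\\ v^{\mathsf T}&\alpha\end{pmatrix}.$$
The Schur complement formula gives $\det(t-H_{N+1})=\prod_l(t-y_l)$. Together with (3.6), this proves the theorem. ∎

**Remark 3.3.** Two stronger statements fail for the GUE.

The matrix $H_{N+1}$ cannot be a GUE matrix. A GUE matrix almost surely interlaces strictly with its corner, whereas $W_N\leq\lambda_{\max}(H_N)$ has positive probability.

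Nor can the spectrum of $H_N$ be almost surely contained in that of $H_{N+1}$. If it were, the top gap of $H_{N+1}$ would be less than $\varepsilon$ on the event $\{0<W_N-\lambda_{\max}(H_N)<\varepsilon\}$. By independence, this event has probability of order $\varepsilon$. Level repulsion allows only $O(\varepsilon^3)$.

### 3.3. Note on $\lambda_{N,N}$

The reflection $(x_i)\mapsto(-x_{N+1-i})$ maps (1.2) to the ensemble with the same $g$ and the reflected $\mu$. Theorems 1.2 and 1.3 therefore hold for ranks counted from the bottom, with $\min$ in place of $\max$. In particular, there is a second infinite matrix, whose corners $\widetilde H_N$ have spectra of law $\mathbb P_N$, such that
$$\lambda_{\min}(\widetilde H_{N+1})=\min\{\lambda_{\min}(\widetilde H_N),\widetilde W_N\},$$
where $\widetilde W_N$ is independent of $\widetilde H_N$.

### 3.4. The Ginibre ensemble

Question 1.1 is also raised in [BA] for the Ginibre ensemble. Here it is enough to insert a new point and to rotate each point at most once.

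Let $\mu$ be a rotation-invariant probability on $\mathbb C$ with a density and finite moments. Let $\mathbb Q_N=Z_N^{-1}|\Delta|^2\mu^{\otimes N}$ on $\mathbb C^N$, where $\Delta$ is the Vandermonde determinant. On $\mathbb C^{N+1}$ define the polynomials
$$A_j(z)=\frac{\Delta(z)\,z_j^N}{\prod_{l\neq j}(z_j-z_l)},\qquad B_j=A_1+\dots+A_j,\qquad B_0=0 .$$
Expanding the determinant along its highest powers gives $B_{N+1}=\Delta$.

**Theorem 3.4.** *Let $X\sim\mathbb Q_N$, and let $\zeta_N$ be independent of $X$ with law proportional to $|z|^{2N}\mu(dz)$. Insert $\zeta_N$ into the list $X$ at an independent uniform position $I\in\{1,\dots,N+1\}$. For $j=I,\dots,N+1$ in turn, replace $z_j$ by $e^{i\theta}z_j$, where $\theta$ has density proportional to*
$$|B_j(z_1,\dots,e^{i\theta}z_j,\dots,z_{N+1})|^2 .$$
*The resulting list has law $\mathbb Q_{N+1}$, and its moduli are those of $X$ together with $|\zeta_N|$.*

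*Proof.* All densities are taken with respect to $\mu^{\otimes(N+1)}$. On $\{I=j\}$ the initial list has density $c|A_j|^2$, with $c$ independent of $j$. We claim that after step $j$, on $\{I\leq j\}$, the list has density $c|B_j|^2$.

By induction, its density on this event just before step $j$ is $c(|B_{j-1}|^2+|A_j|^2)$. As polynomials in $z_j$, $B_{j-1}$ has degree less than $N$ and $A_j$ is a monomial of degree $N$. So $|B_{j-1}|^2+|A_j|^2$ and $|B_j|^2$ have the same average over the argument of $z_j$. Resampling this argument proves the claim. Taking $j=N+1$ proves the theorem. ∎

By iteration, the moduli of the $N$-th ensemble are almost surely $|\zeta_0|,\dots,|\zeta_{N-1}|$. For standard complex Gaussian $\mu$, the variable $|\zeta_j|^2$ is gamma with shape $j+1$, and we recover Kostlan's theorem. Resampling one coordinate at a time in this way is close in spirit to the gate-by-gate sampling of [BGL].

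## 4. Almost sure max-independence in the Schur measure

We apply Theorem 2.2 with $P=Q$, using the statistic $\lambda_k-1$ on the first copy and $\lambda_k$ on the second. We first construct a switch in each of the two cases of Theorem 1.4.

### 4.1. The Poisson–Plancherel measure

Let $\xi$ be the Poisson parameter. On partitions with at most $M$ rows, the Frobenius formula shows that the measure is proportional to
$$\prod_{i<j\leq M}(\lambda_i-\lambda_j+j-i)^2\prod_{i\leq M}\frac{\xi^{\lambda_i}}{(\lambda_i+M-i)!^2} .$$
For $M\geq k$ and two such partitions $\lambda,\kappa$, put $x_i=\lambda_i-1$ and $y_i=\kappa_i$. Apply Lemma 2.3 with $o=k$, $\nu_i=\sum_{t\in\mathbb Z}\xi^t\delta_t$, and
$$g_{ij}(d)=(d+j-i)^2\mathbf 1_{d\geq0},\qquad h_i(t)=\frac{\mathbf 1_{t\geq0}}{(t+M-i)!^2},\qquad f_i(t)=h_i(t+1).$$
Condition (2.6) holds because the sequence $h_i$ is log-concave. We obtain a switch $\sigma_M$.

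This switch preserves each sum $\lambda_i+\kappa_i$. It therefore preserves $M(\lambda,\kappa):=\max\{k,\ell(\lambda),\ell(\kappa)\}$, where $\ell$ denotes the number of rows. Using $\sigma_M$ on the set $\{M(\lambda,\kappa)=M\}$ gives a switch for the whole measure. It does not depend on $\xi$.

### 4.2. Finite alphabets

By the branching rule, the Schur measure is the law of $\lambda$ in a random chain of interlacing partitions
$$\varnothing\prec\lambda^{(1)}\prec\dots\prec\lambda^{(m)}=\lambda=\kappa^{(n)}\succ\dots\succ\kappa^{(1)}\succ\varnothing$$
with weight
$$\prod_ip_i^{|\lambda^{(i)}|-|\lambda^{(i-1)}|}\prod_jq_j^{|\kappa^{(j)}|-|\kappa^{(j-1)}|}.$$

Take as coordinates $(t_v)_{v\in V}$ the parts $\lambda^{(i)}_r$ with $r\leq\min(i,n)$ and $\kappa^{(j)}_r$ with $r\leq\min(j,m)$, counting those of $\lambda$ once. All other parts vanish, and the interlacing conditions that involve them reduce to conditions $t_v\geq0$. So the law of $t$ is proportional to
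$$\prod_vc_v^{t_v}\mathbf 1_{t_v\geq0}\prod_{(v,w)\in E}\mathbf 1_{t_v\geq t_w}$$
for some constants $c_v>0$ and some set $E$.

For two copies $t,\tilde t$, put $x_v=t_v-1$ and $y_v=\tilde t_v$. Apply Lemma 2.3, with $o$ the site of $\lambda_k$ and
$$\nu_v=\sum_{t\in\mathbb Z}c_v^t\delta_t,\qquad g_{vw}=h_v=\mathbf 1_{[0,\infty)},\qquad f_v=\mathbf 1_{[-1,\infty)} .$$
The resulting switch does not depend on the $p_i$ or $q_j$. Since all its factors are indicators, its action on $(t,\tilde t)$ uses no auxiliary randomness.

### 4.3. Proof of Theorem 1.4

Let $t$ denote a partition in the case of §4.1 and a chain in the case of §4.2. Let $G$ be the distribution function of $\lambda_k$. Then $F(s)=G(s+1)$ and $G(0)>0$. So $s_*=-1$ and $R=0$ on $[-1,0)$, which gives (2.2).

Write $Z(\omega)$ for the variable $W(\omega)$ of Theorem 2.2. The random map $\Psi(\cdot,\omega)$ preserves the law $Q$, and
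$$\lambda_k(\Psi(t,\omega))=\max\{\lambda_k(t)-1,Z(\omega)\}. \tag{4.1}$$
Moreover $\Psi(t,\omega)=y^*(\omega)$ when $Z(\omega)>\lambda_k(t)-1$.

Since $\mathbb P(Z\leq r)=G(r)/G(r+1)$, we have $\prod_{r\geq0}\mathbb P(Z\leq r)=G(0)>0$. Hence $\mathbb EZ<\infty$. With $Z_j=Z(\omega_j)$, it follows that $Z_j-j\to-\infty$ almost surely. Let $J$ be the last index at which $Z_j-j$ is maximal, and set
$$t_J=y^*(\omega_J),\qquad t_j=\Psi(t_{j+1},\omega_j)\quad(0\leq j<J).$$
By (4.1), $\lambda_k(t_0)=\max_j(Z_j-j)$.

It remains to see that $t_0$ is almost surely defined and has law $Q$. Take $\tau\sim Q$ independent of the blocks. Set $t^L_L=\tau$ and $t^L_j=\Psi(t^L_{j+1},\omega_j)$ for $j<L$. Then $t_0^L\sim Q$. On the event
$$\{L>J,\ \lambda_k(\tau)-L<Z_J-J\},$$
identity (4.1) gives $\lambda_k(t^L_{J+1})-1<Z_J$. On this event $t^L_J=t_J$, and therefore $t^L_0=t_0$. Its probability tends to $1$ as $L\to\infty$. ∎

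## 5. $W_N$ and $\mathcal{TW}_2$ are not algebraic

### 5.1. Prerequisites

A distribution on $\mathbb R^n$ is *holonomic* if it generates a holonomic module over the Weyl algebra $\mathcal A_n$ of differential operators with polynomial coefficients. We use the following facts from Bernstein's theory [Be]; see [Oa] for their application to integrals over semialgebraic domains.

- The indicator of a set $\{P_1>0,\dots,P_r>0\}$ defined by real polynomials is holonomic.
- Finite sums, and multiplication by the exponential of a polynomial, preserve holonomicity.
- If $\mathcal M$ is a holonomic $\mathcal A_{d+1}$-module in the variables $(x,s)$, then $\mathcal M/\sum_i\partial_{x_i}\mathcal M$ is a holonomic $\mathcal A_1$-module. In particular, each of its elements is annihilated by a nonzero operator in $\mathbb C[s,\partial_s]$.

**Lemma 5.1.** *The distribution function of an algebraic random variable is annihilated, in the sense of distributions, by a nonzero $L\in\mathbb C[s,\partial_s]$.*

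*Proof.* The distribution function is a constant multiple of $\int U(x,s)\,dx$, where $U=\mathbf 1_{\{f(x)\leq s\}}e^{-|x|^2/2}$. Up to a null set, $\{f(x)\leq s\}$ is a finite disjoint union of sets defined by strict polynomial inequalities. So $U$ is holonomic. Hence
$$LU=\sum_i\partial_{x_i}(L_iU)$$
for some nonzero $L\in\mathbb C[s,\partial_s]$ and some $L_i\in\mathcal A_{d+1}$. Pair this identity with a test function of $s$ alone, which the Gaussian decay of $U$ permits. The right-hand side gives zero. ∎

### 5.2. Proof of Theorem 1.5

*The variables $W_N$.* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The distribution function of $W$ must be $R=F_{N+1}/F_N$.

Integration by parts gives
$$\int_{-\infty}^sx^j\varphi(x)\,dx=\gamma_j\Phi(s)+b_j(s)\varphi(s),$$
where $\gamma_j$ is the $j$-th Gaussian moment and $b_j$ is a polynomial. By Andréief's formula,
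$$F_N(s)=\frac{\det\big(\gamma_{i+j}\Phi(s)+b_{i+j}(s)\varphi(s)\big)_{0\leq i,j<N}}{\det(\gamma_{i+j})_{0\leq i,j<N}}=P_N(s,\varphi(s),\Phi(s)).$$
Here $P_N(s,u,v)$ is a polynomial which is homogeneous of degree $N$ in $(u,v)$ and monic in $v$.

Let $\mathbb K=\mathbb C(s,\varphi)$. The function $\Phi$ is transcendental over $\mathbb K$, by Liouville's theorem that $\varphi$ has no elementary primitive. For $c\in\mathbb C$, the substitution $\tau_c:\Phi\mapsto\Phi+c$ is therefore an automorphism of the field of meromorphic functions $\mathbb K(\Phi)$. It fixes $\mathbb K$ and commutes with $d/ds$.

Suppose that $W$ is algebraic. By Lemma 5.1 and analyticity, $LR=0$ in $\mathbb K(\Phi)$ for some $L\neq0$. Then $L(\tau_cR)=0$ for all $c$. So the functions $\tau_cR$ span a finite-dimensional space over $\mathbb C$.

Regard them as rational functions of $\Phi$ over $\mathbb K$. The elements of a finite-dimensional space of rational functions have only finitely many poles in total. If $R$ had a pole $v_0\in\overline{\mathbb K}$, then $\tau_cR$ would have a pole at $v_0-c$ for every $c$. Hence $R$ has no pole, and $P_N$ divides $P_{N+1}$ as polynomials in $\Phi$ over $\mathbb K$. Comparing the two leading coefficients gives
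$$R(s)=\Phi(s)+b(s)\varphi(s)\qquad\text{for a polynomial }b. \tag{5.1}$$

For $s<0$ and $t>0$ we have $\varphi(s-t)\leq\varphi(s)e^{-|s|t}$. So (3.2) yields
$$R(s)/\varphi(s)=O(|s|^{-2N-1})\qquad\text{as }s\to-\infty.$$
Since $\Phi(s)/\varphi(s)\sim|s|^{-1}$, identity (5.1) forces $b(s)\to0$, and hence $b=0$. But then $|s|^{-1}=O(|s|^{-2N-1})$, which is false for $N\geq1$.

*The Tracy–Widom laws.* Let $q$ be the Hastings–McLeod solution of $q''=sq+2q^3$. By [TW1, TW2],
$$(\log F_{\mathcal{TW}_2})''=-q^2,\qquad y:=2(\log F_{\mathcal{TW}_1})''=q'-q^2 .$$
Differentiating the second identity gives $y'=q\,(s-2y)$. Since $y\to0$ at $+\infty$, the function $s-2y$ is not identically zero, and $q=y'/(s-2y)$.

Suppose that one of the two variables is algebraic. By Lemma 5.1, $q$ is then obtained from a solution of a linear differential equation over $\mathbb C(s)$ by differentiation, field operations and possibly a square root. It is thus a classical function in the sense of Umemura. The irreducibility theorem for Painlevé II [NO, UW] states that the only classical solution of $q''=sq+2q^3$ is $q=0$. This is a contradiction. ∎

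### 5.3. Ultimate remarks

The first part of Theorem 1.5 concerns variables that serve for all sizes at once, as in (1.1). The obstruction disappears if the variables may depend on $N$.

Indeed, the Gram matrix on $(-\infty,s)$ of the first $N$ orthonormal Hermite polynomials is $\Phi(s)I+\varphi(s)B(s)$, with $B$ a polynomial matrix. Its eigenvalues are the distribution functions of the independent variables of [Ni] for the GUE. They have the form $\Phi+b\varphi$ with $b$ an algebraic function, so they do satisfy linear differential equations with polynomial coefficients.

**Question 5.2.** *Does this $N$-dependent structure have a semialgebraic almost sure construction from a bounded number of Gaussian variables?*

By Remark 3.3, the structure (1.1) cannot be realised with nested GUE spectra. That argument does not apply in the plane, where two points of nearly equal modulus need not be close.

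**Question 5.3.** *Can the old points be left fixed in Theorem 3.4? That is, is there a sequence of complex random variables with independent moduli whose first $N$ terms form a Ginibre spectrum for every $N$?*
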